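\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sign}{sign}
\newcommand{\vpi}{\bm{\pi}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{Why Does Product Decoding of ECOC Need Pair Structure?\\A Short Proof by a Single Veto}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The \textbf{product decoder} for Error-Correcting Output Codes (ECOC) scores each class by the log-likelihood of its code word. \citet{kumoi2026product} proved that, with exact binary classifiers, these scores always rank the classes as the posterior does if and only if the code has \textbf{pair structure}, and if and only if it is a \textbf{union of $n$-vs-Rest codes}. The hard direction, necessity, was obtained from a power series, a Vandermonde system, and a binary encoding of the columns.

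We give a short, self-contained proof of the whole theorem that uses none of these. If pair structure fails for two classes, take the smallest side of a column at which it fails, and give almost no posterior mass to that side and to the two classes. After cancellation, exactly one logarithm in the score difference diverges, so one column \textbf{vetoes} one class. The same construction shows that it is enough to require a correct predicted class, and it extends the theorem to weighted columns and to other unbounded losses, including the exponential loss.
\end{abstract}

\section{Introduction}\label{sec:intro}

In the ECOC approach to multi-class classification, each column of a binary code matrix splits the classes into two groups, and a binary classifier learns to tell the groups apart \citep{dietterich1995solving,allwein2000reducing}. The \textbf{product decoder} multiplies, for each class, the probabilities assigned to the groups that contain it. Even when all these probabilities are exact, the result may disagree with the maximum a posteriori (MAP) rule. \citet{kumoi2026product} showed that agreement on every posterior requires a strong symmetry: swapping two classes must turn each split of the code into a split of the code. Why can the other columns never make up for a missing split? The reason is as follows.

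\begin{quote}
\emph{When two classes are equally probable, the groups that have a counterpart under the swap cancel from their comparison. Among the remaining groups, a smallest one can be drained of probability while all the others keep a fixed amount. That group alone then decides the comparison.}
\end{quote}

\subsection{Contributions}

We work throughout with the \textbf{sides} of the code, that is, the groups into which its columns split the classes. The score of a class is the sum of the logarithms of the masses of the sides containing it (Section~\ref{sec:sides}). This formula leads to two results.

First, we prove the main theorem of \citet{kumoi2026product}, with the same hypotheses and all four equivalent conditions (Theorem~\ref{th:main}). The new part is the proof of necessity. It takes two paragraphs and reads a counterexample off the code. About the logarithm we use only that it is continuous, strictly increasing, and unbounded at $0$.

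Second, we strengthen the theorem. The same codes arise if the decoder is asked only to put the MAP class first (Corollary~\ref{cor:top}), or if the logarithm is replaced by any function with those three properties (Proposition~\ref{prop:general}). Neither extension is needed for Theorem~\ref{th:main}.

\subsection{Relation to prior work}

\textbf{The characterization and its original proof (Kumoi).} Theorem~\ref{th:main} is Theorem~1 of \citet{kumoi2026product}, whose proof of necessity is the only earlier one we know. We keep two ideas from that paper: testing the decoder where two posteriors are tied, and passing from invariance under swaps to the $n$-vs-Rest codes. We replace the analysis that lies between these two steps.

\textbf{Sufficiency of the symmetry (Kumoi et al.).} The description of a column by its two class sets, and the fact that the symmetry guarantees consistency, are due to \citet{kumoi2021IPSJ}. \citet{kumoi2026reliability} use the same pairing of columns to bound the score gap of the $n$-vs-Rest codes. We include a proof of sufficiency for completeness and claim no novelty for it.

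\textbf{The veto effect (Kittler et al.).} It is well known that one probability near zero can overrule all other factors of a product rule, both in classifier combination \citep{kittler1998combining,alkoot2001improving} and in opinion pooling \citep{genest1986combining}. We take the word \emph{veto} from this literature. In our setting the factors cannot be chosen freely, since they all come from one posterior. The point of our proof is that a single veto can nevertheless be isolated.

Sections~\ref{sec:prelim} and~\ref{sec:sides} give the definitions and rewrite them in terms of sides. Section~\ref{sec:main} proves the theorem, Section~\ref{sec:extensions} extends it, and Section~\ref{sec:discussion} compares the two proofs. No proof below relies on a cited result.

\section{Preliminaries}\label{sec:prelim}

\subsection{The product decoder and MAP-consistency}

The setting is that of \citet{kumoi2026product}. There are $M\geq3$ classes, forming a set $K$, and a code matrix $C=(c_{kj})\in\{0,1\}^{M\times\ell}$. Its rows are distinct, none of its columns is constant, and no two columns are equal or complementary.

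A \textbf{posterior} is a probability vector $\vpi=(\pi_k)_{k\in K}$ with positive entries. The \textbf{mass} of a set $B\subseteq K$ is $\pi(B):=\sum_{k\in B}\pi_k$. The classifiers are noiseless, meaning that their outputs are $\bm p=C^\top\vpi$, and the product decoder gives class $m$ the score
\begin{equation}\label{eq:score}
  L_m=\sum_{j=1}^{\ell}\bigl[c_{mj}\log p_j+(1-c_{mj})\log(1-p_j)\bigr].
\end{equation}
The decoder is \textbf{MAP-consistent} if $\sign(L_m-L_{m'})=\sign(\pi_m-\pi_{m'})$ for all posteriors and all $m\neq m'$. It is \textbf{weakly MAP-consistent} if $\pi_m>\pi_{m'}$ always implies $L_m>L_{m'}$.

\subsection{Pair structure and the \texorpdfstring{$n$}{n}-vs-Rest codes}

The two \textbf{sides} of column $j$ are $\{k:c_{kj}=1\}$ and $\{k:c_{kj}=0\}$, and its \textbf{split} is the unordered pair of its sides. By our conventions, different columns have different splits.

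\begin{definition}[Pair structure]\label{def:pair}
Given classes $m\neq m'$, let $T$ be the set of columns $j$ with $c_{mj}\neq c_{m'j}$. Two columns of $T$ are \textbf{paired} if exchanging entries $m$ and $m'$ of one produces the other or its complement. The class pair $(m,m')$ has \textbf{pair structure} if $T$ is a disjoint union of such pairs.
\end{definition}

\begin{definition}[Union of $n$vR codes]\label{def:nvr}
The $n$-vs-Rest ($n$vR) code has one column for each split of $K$ into parts of sizes $n$ and $M-n$. A \textbf{union of $n$vR codes} is a code whose splits are those of the $n$vR codes with $n\in N$, for a nonempty set $N\subseteq\{1,\ldots,\lfloor M/2\rfloor\}$.
\end{definition}

\section{Class Scores as Sums over Sides}\label{sec:sides}

Let $\mathcal F$ be the family of all $2\ell$ sides. The $j$th term of Eq.~\eqref{eq:score} is the logarithm of the mass of the side of column $j$ that contains $m$. Hence
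\begin{equation}\label{eq:sides}
  L_m=\sum_{B\in\mathcal F:\ m\in B}\log\pi(B).
\end{equation}

\begin{definition}[Matched side]\label{def:matched}
Fix a class pair $(m,m')$, and write $B^*$ for the image of $B\subseteq K$ under the swap of $m$ and $m'$. A side $B$ is \textbf{matched} if $B^*$ is also a side, and \textbf{unmatched} otherwise.
\end{definition}

An unmatched side contains exactly one of $m$ and $m'$, since otherwise $B^*=B$. Its complement is also unmatched, since $\mathcal F$ is closed under complements.

\begin{lemma}[Pair structure in terms of sides]\label{lem:sides}
A class pair has pair structure if and only if every side is matched for that pair.
\end{lemma}

\begin{proof}
The swap fixes the sides of the columns outside $T$, and two columns of $T$ are paired exactly when the swap exchanges their splits. So pair structure leaves no side unmatched. Conversely, if every side is matched, the swap acts as an involution on the splits of the columns in $T$. It fixes none of them, because a third class shares a side with $m$ either before or after the swap, but not both. Its orbits are the required pairs.
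\end{proof}

\section{Product Decoder: The Main Theorem}\label{sec:main}

\subsection{The smallest unmatched side and the main theorem}

\begin{theorem}[Product decoder; \citealp{kumoi2026product}]\label{th:main}
For $M\geq3$ and a code as in Section~\ref{sec:prelim}, these four conditions are equivalent:
\begin{enumerate}
  \item[(1)] the product decoder is MAP-consistent;
  \item[(2)] it is weakly MAP-consistent;
  \item[(3)] pair structure holds for all class pairs;
  \item[(4)] the code is a union of $n$vR codes.
\end{enumerate}
\end{theorem}

\begin{proof}
(1)$\Rightarrow$(2) holds by definition.

(2)$\Rightarrow$(3): Suppose that some class pair lacks pair structure. By Lemma~\ref{lem:sides} it has an unmatched side; let $A$ be one with the fewest classes. Name the two classes so that $m\in A$ and $m'\notin A$, and put $U:=A\cup\{m'\}$. Then \emph{$A$ is the only unmatched side contained in $U$}. Indeed, such a side omits $m$ or $m'$ and has at least $|U|-1$ classes, so it is $A$ or $A^*$, and $A^*$ is not a side. In particular $U\neq K$, because $K\setminus A$ is unmatched too.

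For $0<\varepsilon<1/M$, consider the posterior
\begin{equation}\label{eq:witness}
  \pi_k=\varepsilon\quad(k\in U),\qquad
  \pi_k=\frac{1-|U|\varepsilon}{M-|U|}\quad(k\notin U).
\end{equation}
Each class outside $U$ has mass above $1/M$, and hence so does each unmatched side other than $A$. Since $\pi_m=\pi_{m'}$, the term of a matched side $B$ in $L_m$ equals the term of $B^*$ in $L_{m'}$. The matched sides therefore cancel, leaving
\begin{equation}\label{eq:veto}
  L_m-L_{m'}
  =\sum_{\substack{B\text{ unmatched}\\ m\in B}}\log\pi(B)
   -\sum_{\substack{B\text{ unmatched}\\ m'\in B}}\log\pi(B).
\end{equation}
As $\varepsilon\to0$, the term $\log\pi(A)=\log(|A|\varepsilon)$ of the first sum tends to $-\infty$, while every other logarithm stays in $[-\log M,0]$. Fix $\varepsilon$ with $L_m<L_{m'}$. By continuity, this inequality survives moving a sufficiently small mass from $m'$ to $m$. Then $\pi_m>\pi_{m'}$, so (2) fails.

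(3)$\Rightarrow$(1): By Lemma~\ref{lem:sides}, $B\mapsto B^*$ is a bijection from the sides containing $m$ to the sides containing $m'$. Thus
\[
  L_m-L_{m'}=\sum_{B\in\mathcal F:\ m\in B}\bigl[\log\pi(B)-\log\pi(B^*)\bigr].
\]
A term is zero if $m'\in B$, and otherwise has the sign of $\pi(B)-\pi(B^*)=\pi_m-\pi_{m'}$. The second case occurs at least once, because rows $m$ and $m'$ differ.

(3)$\Leftrightarrow$(4): By Lemma~\ref{lem:sides}, (3) says that $\mathcal F$ is closed under all swaps. One subset of $K$ can be turned into another by a sequence of swaps exactly when they have the same size. So (3) says that membership in $\mathcal F$ depends only on size. This is (4), with $N$ the set of side sizes not exceeding $M/2$.
\end{proof}

\subsection{Application to a Hadamard code}

The proof produces a reversal on every individual class pair that lacks pair structure. As an illustration, take the Sylvester Hadamard code with classes $0,\ldots,7$, read as vectors of $\mathbb F_2^3$. Its sides are the two-dimensional subspaces and their complements, so all have four classes. The splits separating $m=0$ from $m'=4$ are
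\[
  0123\,|\,4567,\qquad 0167\,|\,2345,\qquad 0257\,|\,1346,\qquad 0356\,|\,1247.
\]
The side $A=\{0,1,2,3\}$ is unmatched, because $A^*=\{1,2,3,4\}$ is not in this list. With $\varepsilon=1/11$, Eq.~\eqref{eq:witness} gives $\vpi=(1,1,1,1,1,2,2,2)/11$, and
\[
  e^{L_0-L_4}=\frac{4\cdot6^3}{7\cdot5^3}=\frac{864}{875}<1.
\]
After a little mass is moved from class $4$ to class $0$, the decoder ranks the less probable of the two higher.

\section{Extensions: The Predicted Class and Other Losses}\label{sec:extensions}

\subsection{Is a correct prediction easier than a correct ranking?}

Conditions (1) and (2) concern the order of all classes, whereas a classifier reports only the top one. The posteriors of Eq.~\eqref{eq:witness} show that this weaker demand admits no further codes.

\begin{corollary}[Predicted class]\label{cor:top}
The conditions of Theorem~\ref{th:main} are also equivalent to the following: whenever a posterior has a unique most probable class, no other class has a strictly higher score.
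\end{corollary}

\begin{proof}
Condition (1) implies this one. Suppose that (3) fails, and take $m,m',U$ as in the proof of (2)$\Rightarrow$(3). Eq.~\eqref{eq:witness} defines a posterior on the whole interval $0<\varepsilon<1/|U|$, and by Eq.~\eqref{eq:sides}, $e^{L_m}-e^{L_{m'}}$ is a polynomial in $\varepsilon$ there. It is negative for small $\varepsilon$, so it has finitely many roots. Choose $\varepsilon\in(1/M,1/|U|)$ that is not a root. Now the classes of $U$ are the most probable ones, and $L_m\neq L_{m'}$. Move a sufficiently small mass from the higher-scoring of $m,m'$ to the lower-scoring one. The latter becomes the unique most probable class and still has the lower score.
\end{proof}

\subsection{Weighted columns and unbounded losses}

Give each column a positive weight. For $B\subseteq K$, let $\mu(B)$ be the weight of the column that has $B$ as a side, or $0$ if there is none, so that $\mu(B)=\mu(K\setminus B)$. For a function $\varphi:(0,1]\to\mathbb R$, define the scores
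\[
  D_m:=\sum_{B\in\mathcal F:\ m\in B}\mu(B)\,\varphi(\pi(B)).
\]

\begin{proposition}[Unbounded losses]\label{prop:general}
Let $\varphi$ be continuous and strictly increasing, with $\varphi(q)\to-\infty$ as $q\to0$. Then MAP-consistency of $D$ and weak MAP-consistency of $D$ are each equivalent to the condition that $\mu(B)$ depends only on $|B|$.
\end{proposition}

\begin{proof}
Summing over all sets $B\subseteq K$ that contain $m$ but not $m'$, we have
\begin{equation}\label{eq:general}
  D_m-D_{m'}=\sum_B\bigl[\mu(B)\,\varphi(\pi(B))-\mu(B^*)\,\varphi(\pi(B^*))\bigr].
\end{equation}

(Sufficiency) If $\mu$ depends only on size, every term with $\mu(B)>0$ has the sign of $\pi_m-\pi_{m'}$. There is at least one such term, and the others vanish.

(Necessity) Otherwise, for some class pair there is a set $A$ with $\mu(A)\neq\mu(A^*)$. Take a smallest one. Replacing it by $A^*$ if necessary, assume $\mu(A)>\mu(A^*)$. Name the two classes so that $m\in A$ and $m'\notin A$, and put $U:=A\cup\{m'\}$. When $\pi_m=\pi_{m'}$, Eq.~\eqref{eq:general} becomes $\sum_B[\mu(B)-\mu(B^*)]\,\varphi(\pi(B))$. A set $B\subseteq U$ in this sum is a subset of $A$, so its coefficient is zero unless $B=A$. The set $K\setminus A^*$ has the negative coefficient $\mu(A^*)-\mu(A)$, so it is not contained in $U$, and $U\neq K$. Let $\varepsilon\to0$ in Eq.~\eqref{eq:witness}. The term of $A$ tends to $-\infty$, and the other terms stay bounded because $\varphi$ is bounded on $[1/M,1]$. Fix $\varepsilon$ with $D_m<D_{m'}$. Moving a small mass from $m'$ to $m$ violates weak consistency.
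\end{proof}

With $\varphi=\log$ and integer weights, this is the version for repeated columns that \citet{kumoi2026product} states after the main theorem. With $\varphi(q)=-\sqrt{(1-q)/q}$, it covers the exponential-loss decoding of \citet{allwein2000reducing} applied to the outputs $\frac12\log\frac{p_j}{1-p_j}$.

\section{Discussion}\label{sec:discussion}

\subsection{What has become simpler?}

The original proof first writes the score difference as a sum of $\artanh$ of column votes, analyzes when this sum reverses the MAP order, and translates pair structure into a symmetry of sign patterns \citep[Lemmas~1 and~3 and Proposition~2]{kumoi2026product}. Necessity then takes four steps, in Appendix~B of that paper. The score difference is shown to vanish at every tie. A power series along a ray with dyadic coordinates turns this into the vanishing of all odd moments. A Vandermonde system turns the moments into the symmetry of a multiset of numbers. Finally, uniqueness of binary expansions recovers the columns from those numbers.

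That argument reconstructs the entire pairing from the scores. To refute consistency, however, one unmatched side is enough, and near the boundary of the simplex its term dominates Eq.~\eqref{eq:veto}. The choice of a smallest unmatched side thus replaces the power series, the moments, the linear algebra, and the encoding. The votes and sign patterns are not needed either.

\subsection{Limitations and future work}

The unboundedness of $\varphi$ cannot simply be dropped from Proposition~\ref{prop:general}. The choice $\varphi(q)=q$ gives the sum decoder, which is consistent on all equidistant codes \citep{james1998error}, including the Hadamard code of Section~\ref{sec:main}. Our argument does not classify the consistent codes for bounded losses, and we have proved Corollary~\ref{cor:top} only for the logarithm. We have not revisited the bounds on reversal margins or the experiments of \citet{kumoi2026product}. Unlike the proofs in that paper, ours have not been checked in a proof assistant.

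\section{Conclusion}\label{sec:conclusion}

The characterization of the codes on which product decoding is MAP-consistent has an elementary proof. If all sides are matched, two scores can be compared term by term. If not, a smallest unmatched side vetoes one of two tied classes. The same two-valued posterior gives the characterization for the predicted class alone, for weighted columns, and for other unbounded losses.

\end{document}
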